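\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\prox}{prox}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\beps}{\bm{\varepsilon}}
\newcommand{\CC}{\mathcal{C}_\kappa}
\newcommand{\GG}{\mathcal{G}_\kappa}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Global Convergence Thresholds for\\ Generalized Alternating Anderson Acceleration}
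\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The method aAA($m$)[$s$]--FP[$t$] of He and Leveque alternates between $t$ fixed-point steps and $s$ Anderson steps with window size $m$. It converges on every linear contraction, but it can fail on nonlinear ones. We ask how large $t$ must be, for given $s$, to guarantee convergence from every initial guess without a safeguard. Let $m=1$ and $j=\lfloor (s-1)/2\rfloor$. For Euclidean contractions with factor $1-1/\kappa$, in the worst case over all maps and dimensions, the answer is $(1+j/2)\kappa\log\kappa+O(s\kappa)$. For gradient descent with step $1/L$ on $L$-smooth strongly convex functions with condition number $\kappa$, it is $(j/2)\kappa\log\kappa+O(s\kappa)$. For gradient descent with $s=1$ the threshold is exact: convergence holds on the whole class if and only if $(1-1/\kappa)^{t+1}<1/2$. The main tool is a bound on consecutive AA(1) steps, whose worst-case growth factor per step is of order $\kappa^{1/4}$ as $\kappa\to\infty$. For $m\geq2$, no $t\geq m$ suffices, whatever $s\geq1$ and $\kappa>1$ are.
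\end{abstract}

{\bf Keywords.} Alternating Anderson acceleration, nonlinear contraction, global convergence, gradient descent

\vspace{3mm}

{\bf MSC codes.} 65H10, 65B05, 90C25

\section{Introduction}
Anderson acceleration with window size $m$, written AA($m$), speeds up a fixed-point iteration by combining the last $m+1$ values of the map with least-squares weights \cite{anderson}. Alternating variants take such a step only periodically and use the plain iteration in between \cite{pratapa,banerjee,lupo}. He and Leveque \cite{heleveque} introduced the family aAA($m$)[$s$]--FP[$t$], in which a period consists of $t$ fixed-point steps and $s$ consecutive AA($m$) steps. They proved that every member of the family converges on a linear contraction. Most of their experiments are nonlinear, and they left the nonlinear analysis open. For $s=1$ and $t=m$, Feng, Laiu and Strohmer \cite{feng} proved local convergence under a conditioning assumption on the windows.

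Global convergence is a more delicate matter. Bian, Chen and Kelley \cite{bck} showed that AA(1) reduces the residual when the contraction factor $c$ is below $2-\sqrt3$; see also \cite{toth}. Burdakov, Dai and Huang \cite{bdh} and Mai and Johansson \cite{mai} found strongly convex scalar functions on which AA(1), which is then the secant method, cycles. Recently, Quartz, Liu and De Sterck \cite{qld} settled the case $t=0$. They proved that AA(1) converges globally on all contractions with factor $c$ exactly when $c<(3+2\sqrt5)/11\approx0.679$, and that AA($m$) with $m\geq2$ can diverge for every $c>0$. The global results that we know for general $c<1$ all modify the method, by constraining the weights \cite{chenkelley} or by testing each step before accepting it \cite{zob,mai,bianli}.

The scheme of \cite{heleveque} has a stabilizing mechanism of its own. Its fixed-point steps always reduce the error, while its Anderson steps may increase it, and the two counts can be chosen independently. This raises the following question.
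\begin{quote}
\emph{How many fixed-point steps are needed to make $s$ consecutive Anderson steps safe on every nonlinear contraction?}
\end{quote}
Put $\kappa=1/(1-c)$. One AA(1) step can multiply the error by a factor of order $\kappa$, and undoing this takes about $\kappa\log\kappa$ fixed-point steps. One might therefore expect the answer $s\kappa\log\kappa$. For large $s$ and $\kappa$ the true answer is a quarter of that.

With $j=\lfloor(s-1)/2\rfloor$, our results are the following.
\begin{itemize}
\item First, we consider gradient descent with step $1/L$ on $\mu$-strongly convex functions with $L$-Lipschitz gradient, so that $\kappa=L/\mu$. We prove that aAA(1)[1]--FP[$t$] converges globally on this class if and only if $c^{t+1}<1/2$. The same condition is sufficient for $s=2$, where it is sharp up to $O(\sqrt\kappa)$ steps.
\item Second, we show that $s$ consecutive AA(1) steps on a contraction leave an error of at most $12\kappa(73\sqrt\kappa)^j$ times the starting residual, and that this power of $\kappa$ is attained. In particular, for large $\kappa$ the fastest possible divergence of AA(1) is of order $\kappa^{1/4}$ per step.
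\item Third, for $m=1$ and every $s$, we determine the required number of fixed-point steps up to $O(s\kappa)$. It is $(j/2)\kappa\log\kappa$ for gradient descent and $(1+j/2)\kappa\log\kappa$ for general contractions. The lower bounds come from exact periodic orbits, in the plane for gradient descent and in dimension at most $t$ for contractions.
\end{itemize}
The restriction to $m=1$ is unavoidable. For $m\geq2$ we show that the failure found in \cite{qld} for $t=0$ persists for every $t\geq m$ and every $s\geq1$. To our knowledge, the results for $m=1$ are the first global convergence guarantees with unmodified, untested Anderson steps that cover nonlinear contractions with any given factor $c<1$.

Section~\ref{sec:method} fixes the notation and defines the threshold. Section~\ref{sec:conv} proves the sufficient conditions. Section~\ref{sec:ex} constructs the matching examples and collects the thresholds in Theorem~\ref{thm:main}. Section~\ref{sec:con} closes with some open questions.

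\section{Alternating Anderson acceleration for contractions}\label{sec:method}
Throughout, $\|\cdot\|$ is the Euclidean norm, $\kappa>1$, and $c=1-1/\kappa$. We use two classes of maps $q:\R^n\to\R^n$, with $n$ arbitrary. The class $\CC$ consists of all $c$-Lipschitz maps. Its subclass $\GG$ consists of the maps $q(\bx)=\bx-\nabla f(\bx)/L$, where $f$ is $\mu$-strongly convex, $\nabla f$ is $L$-Lipschitz, and $L/\mu=\kappa$. We write $\bx^*$ for the fixed point and set
\[
r(\bx)=q(\bx)-\bx,\qquad \br_k=r(\bx_k),\qquad \be_k=\bx_k-\bx^*.
\]

Let $m,s,t\geq1$ and $p=s+t$. The method aAA($m$)[$s$]--FP[$t$] of \cite{heleveque} sets $\bx_{k+1}=q(\bx_k)$ if $(k\bmod p)<t$. Otherwise it takes the AA($m$) step
\[
\bx_{k+1}=\sum_{i=\max\{0,k-m\}}^{k}\alpha_i\,q(\bx_i),\qquad
\text{where $\alpha$ minimizes }\Big\|\sum_i\alpha_i\br_i\Big\|\text{ subject to }\sum_i\alpha_i=1.
\]
If $t\geq m$, each period depends only on its first iterate, so it is enough to study $\bx_0,\dots,\bx_p$.

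For a class $\mathcal F$, let $t^*(\mathcal F;m,s)$ be the least integer $t_0\geq1$ such that the method converges to $\bx^*$ for every $t\geq t_0$, every $q\in\mathcal F$ and every $\bx_0$. If there is no such integer, we put $t^*=\infty$.

We will use some standard facts. For points $\bx,\by$, let $\bd=\by-\bx$ and $\bh=r(\bx)-r(\by)$, so that $q(\by)-q(\bx)=\bd-\bh$. If $q\in\CC$, then $\|\bd-\bh\|\leq c\|\bd\|$, and hence
\begin{equation}\label{eq:lip}
\|\bd\|/\kappa\leq\|\bh\|\leq2\|\bd\|
\end{equation}
and
\begin{equation}\label{eq:coco}
\|\bh\|^2\leq2\ip{\bd}{\bh}.
\end{equation}
A map belongs to $\GG$ exactly when it is the gradient of a convex function $\psi$ and is $c$-Lipschitz; here $\psi=\frac12\|\cdot\|^2-f/L$. For a differentiable convex $\psi$, this Lipschitz condition is equivalent to the cocoercivity inequality $\|\bd-\bh\|^2\leq c\ip{\bd-\bh}{\bd}$, and also to $(1/c)$-strong convexity of the conjugate $\psi^*$ \cite[Theorem 18.15]{bc}. The first equivalence gives
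\begin{equation}\label{eq:ball}
\ip{\bd-\bh}{\bd-\kappa\bh}\leq0\qquad(q\in\GG).
\end{equation}
The second, with $F=\psi^*-\frac12\|\cdot\|^2$, shows that $\GG$ is the set of proximal maps $\prox_F$ of closed proper $\nu$-strongly convex functions, where $\nu=1/c-1=1/(\kappa-1)$. Taking $F=\Phi/c+\frac\nu2\|\cdot\|^2$, we see that every closed proper convex function $\Phi$ defines a map $q(\bx)=\prox_\Phi(c\bx)$ in $\GG$, characterized by
\begin{equation}\label{eq:prox}
\by=q(\bx)\quad\Longleftrightarrow\quad c\bx-\by\in\partial\Phi(\by).
\end{equation}

The AA(1) step is symmetric in the two points $\bx,\by$ of its window. Its result is
\begin{equation}\label{eq:step}
\bx^+=\bx+\theta\bd+\bv,\qquad \theta=\frac{\ip{r(\bx)}{\bh}}{\|\bh\|^2},\qquad \bv=r(\bx)-\theta\bh,
\end{equation}
so that $|\theta|\leq\|r(\bx)\|/\|\bh\|$ and $\|\bv\|\leq\|r(\bx)\|$. By \eqref{eq:lip}, $\bh=0$ only if $\bx=\by$. In that case all weights give the same result, and we take $\theta=0$. If $\by=q(\bx)$, then \eqref{eq:step} becomes
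\begin{equation}\label{eq:first}
\bx^+=\by+\theta\,r(\by).
\end{equation}
In one dimension, \eqref{eq:step} with distinct points is the secant step for $r$.

\section{Convergence analysis for the nonlinear case}\label{sec:conv}
In this section $m=1$. We begin with gradient descent and at most two Anderson steps. The following residual bound is not new. It is the case of step $1/L$ of a worst-case formula identified by Taylor, Hendrickx and Glineur \cite{thg}. We include a short proof by a potential function in the style of \cite{taylorbach}.

\begin{lemma}\label{lem:gd}
Let $q\in\GG$ and $\bx_{k+1}=q(\bx_k)$ for $k\geq0$. Then
\[
(\kappa-1)\|\br_k\|\leq\frac{c^{k+1}}{1-c^{k+1}}\|\be_0\|.
\]
\end{lemma}
\begin{proof}
Write $q=\prox_F$ with $\min F=F(\bx^*)=0$. For $k\geq1$, put $F_k=F(\bx_k)$ and $\bg_k=\bx_{k-1}-\bx_k\in\partial F(\bx_k)$. The strong convexity inequality at $\bx_{k+1}$, evaluated at $\bx^*$ and at $\bx_k$, and the contraction property give
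\[
\|\be_k\|^2\geq c^{-1}\|\be_{k+1}\|^2+2F_{k+1}+\|\bg_{k+1}\|^2,\qquad
2F_k\geq2F_{k+1}+(2+\nu)\|\bg_{k+1}\|^2,\qquad
\|\bg_k\|\geq\frac{\|\bg_{k+1}\|}{c}.
\]
The first inequality holds for $k\geq0$, and the others are used for $k\geq1$. Let $B_k=(c^{-k}-1)/\nu$, so that $B_0=0$ and $B_{k+1}=B_k+c^{-k}=1+B_k/c$. Define $V_0=\|\be_0\|^2$ and
\[
V_k=c^{-k}\|\be_k\|^2+2B_kF_k+B_k^2\|\bg_k\|^2.
\]
Since $c^{-k}+(2+\nu)B_k+B_k^2/c^2=(1+B_k/c)^2=B_{k+1}^2$, the three inequalities give $V_k\geq V_{k+1}$. Hence $B_{k+1}\|\br_k\|=B_{k+1}\|\bg_{k+1}\|\leq\|\be_0\|$, which is the claim.
\end{proof}

\begin{theorem}\label{thm:half}
Let $q\in\GG$ and $s\in\{1,2\}$. The iterates of aAA(1)[$s$]--FP[$t$] satisfy
\[
\|\be_{t+i}\|\leq\frac{c^{t+1}}{1-c^{t+1}}\|\be_0\|,\qquad 1\leq i\leq s.
\]
If $c^{t+1}<1/2$, the method therefore converges R-linearly from every initial guess.
\end{theorem}
\begin{proof}
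Let $\br=\br_t$. If $\br=0$, all later iterates equal $\bx^*$, so assume $\br\neq0$. The set
\[
\mathcal B=\{\bz:\ip{\bz-\br}{\bz-\kappa\br}\leq0\}
\]
is a ball of diameter $(\kappa-1)\|\br\|$, and it contains $\bx^*-\bx_t$ by \eqref{eq:ball}. By Lemma~\ref{lem:gd}, it suffices to show that it also contains $\bx_{t+i}-\bx_t$.

Suppose that $\bd$ and $\bh\neq0$ satisfy \eqref{eq:ball}, and write $\bd=\beta\bh+\bv$ with $\bv\perp\bh$. Then
\begin{equation}\label{eq:beta}
\|\bv\|^2\leq(\beta-1)(\kappa-\beta)\|\bh\|^2,\qquad\text{and so}\qquad1\leq\beta\leq\kappa.
\end{equation}
In the first Anderson step, $\bd=\br_{t-1}$, so $\theta=\beta$. By \eqref{eq:first}, $\bx_{t+1}-\bx_t=\omega\br$ with $1\leq\omega\leq\kappa$. This vector lies in $\mathcal B$.

For the second step, put $\bh'=(\br_t-\br_{t+1})/\omega$. The pair $(\br,\bh')$ satisfies \eqref{eq:ball}. Write $\br=\beta\bh'+\bv$ with $\bv\perp\bh'$. Formula \eqref{eq:step} with $\bx=\bx_t$ gives $\bz:=\bx_{t+2}-\bx_t=\beta\br+\bv$. Since $\ip{\br}{\bv}=\|\bv\|^2$,
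\[
\ip{\bz-\br}{\bz-\kappa\br}=(2\beta-\kappa)\|\bv\|^2-(\beta-1)(\kappa-\beta)\|\br\|^2.
\]
We have $2\beta-\kappa\leq\beta\leq\beta^2$ and $\beta\|\bh'\|\leq\|\br\|$. Thus \eqref{eq:beta} makes the right-hand side nonpositive, and $\bz\in\mathcal B$.
\end{proof}

We now turn to longer blocks of Anderson steps and to general contractions. As in \cite{qld}, we track the smaller of the two residual norms in the window. We combine it with a bound on the length of the next step. Define
\[
a_k=\min\{\|\br_{k-1}\|,\|\br_k\|\},\qquad D_k=\|\bx_k-\bx_{k-1}\|,\qquad \delta_k=\|\br_k-\br_{k-1}\|,
\]
and
\[
\ell_k=D_k+a_k+\frac{a_kD_k}{\delta_k},\qquad \Gamma_k=\max\Big\{\sqrt{a_k\ell_k},\ \frac{\ell_k}{\sqrt\kappa}\Big\},
\]
where $D_k/\delta_k$ is read as $0$ if $D_k=0$. By \eqref{eq:lip},
\begin{equation}\label{eq:ell}
\ell_k\leq D_k+2\kappa a_k.
\end{equation}
Suppose that $\bx_{k+1}$ is obtained by an AA(1) step. By \eqref{eq:step}, it lies within $a_k+a_kD_k/\delta_k$ of the window point with the smaller residual norm. Hence
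\begin{equation}\label{eq:next}
D_{k+1}\leq\ell_k,\qquad\|\br_{k+1}\|\leq3a_k+2a_kD_k/\delta_k\leq3\ell_k.
\end{equation}

The next lemma is the central estimate. A step much longer than the window requires two residuals that are large and nearly equal. The proof shows that when two consecutive steps both produce large residuals, these residuals cannot be too close.

\begin{lemma}\label{lem:two}
Let $q\in\CC$, and let $\bx_{k+1}$ and $\bx_{k+2}$ be obtained by AA(1) steps. Then
\[
\ell_{k+1}\leq9\kappa\,\Gamma_k\qquad\text{and}\qquad\Gamma_{k+2}\leq73\sqrt\kappa\,\Gamma_k.
\]
\end{lemma}
\begin{proof}
Shift the indices so that $k=2$, and write $a=a_2$, $\ell=\ell_2$, $\Gamma=\Gamma_2$. Then $a\ell\leq\Gamma^2$ and $\ell\leq\sqrt\kappa\,\Gamma$. Since $a\leq\ell$, we also have $a\leq\Gamma$.

Note that $\|\br_2\|\leq a+\delta_2$. If $\delta_2\leq a$, this gives $a_3\leq2a$. Otherwise, \eqref{eq:next} and \eqref{eq:lip} give
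\[
a_3^2\leq\|\br_2\|\|\br_3\|\leq2\delta_2(3a+2aD_2/\delta_2)\leq16aD_2.
\]
In both cases $a_3\leq4\Gamma$. By \eqref{eq:ell} and \eqref{eq:next}, $\ell_3\leq\ell+8\kappa\Gamma\leq9\kappa\Gamma$, which is the first claim.

If $a_4\leq32\Gamma$, then $\ell_4\leq\ell_3+64\kappa\Gamma\leq73\kappa\Gamma$, and the second claim follows. Assume from now on that $\rho:=a_4>32\Gamma$. Both $\|\br_3\|$ and $\|\br_4\|$ are at least $\rho$, so $b:=\|\br_2\|$ equals $a_3$. We have
\[
b\leq\rho/8,\qquad a\leq\rho/32,\qquad a\ell\leq\rho^2/1024,\qquad\rho\leq3\ell.
\]
Since $\delta_3\geq\rho-b$ and $D_3\leq\ell$, \eqref{eq:next} gives $\rho\leq3b+2b\ell/(\rho-b)$, and so $\rho^2\leq4b\ell$. It follows that $b>0$ and $a\leq b/256$. In particular, $a=\|\br_1\|$. Put $\bd=\bx_2-\bx_1$, so that $\|\bd\|\leq\ell$. By \eqref{eq:step},
\begin{align*}
\bx_3&=\bx_1+\theta\bd+\bv,&|\theta|&\leq2a/b\leq1/128,&\|\bv\|&\leq a,\\
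\bx_4&=\bx_2+\theta'(\bx_3-\bx_2)+\bv',&|\theta'|&\leq1/7,&\|\bv'\|&\leq b.
\end{align*}

We apply \eqref{eq:coco} to three pairs of points. The pair $(\bx_1,\bx_3)$ gives
\begin{equation}\label{eq:13}
\theta\ip{\bd}{\br_1-\br_3}\geq\tfrac12\|\br_1-\br_3\|\big(\|\br_1-\br_3\|-2a\big)\geq\rho^2/4.
\end{equation}
The pair $(\bx_3,\bx_2)$ gives $\ip{(1-\theta)\bd-\bv}{\br_3-\br_2}\geq0$. As $\delta_3\leq2\ell$, this implies $\ip{\bd}{\br_2-\br_3}\leq3a\ell$. Therefore
\[
\ip{\bd}{\br_1-\br_3}\leq(a+b)\ell+3a\ell\leq2b\ell.
\]
If $\theta\geq0$, the left-hand side of \eqref{eq:13} is at most $4a\ell\leq\rho^2/256$, a contradiction. Thus $\theta<0$, and \eqref{eq:13} yields
\begin{equation}\label{eq:31}
\ip{\bd}{\br_3-\br_1}\geq\rho^2.
\end{equation}
Finally, $\bx_4-\bx_1=\tau\bd+\bv''$ with $\tau=1-\theta'(1-\theta)>0$ and $\|\bv''\|\leq2b$. The pair $(\bx_1,\bx_4)$ gives
\[
2\tau\ip{\bd}{\br_1-\br_4}\geq\|\br_1-\br_4\|\big(\|\br_1-\br_4\|-4b\big)\geq0.
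\]
Together with \eqref{eq:31}, this shows that $\ip{\bd}{\br_3-\br_4}\geq\rho^2$. Hence $\delta_4\geq\rho^2/\ell$.

Moreover, $D_4\leq\frac87\ell+b\leq2\ell$. Using $\rho\leq3\ell$, we obtain
\[
\ell_4\leq2\ell+\rho+2\ell^2/\rho\leq17\ell^2/\rho\leq17\kappa\Gamma^2/\rho.
\]
Thus $a_4\ell_4\leq17\kappa\Gamma^2$ and $\ell_4\leq\kappa\Gamma$, which proves the second claim.
\end{proof}

\begin{theorem}\label{thm:growth}
Let $q\in\CC$ and $K=73\sqrt\kappa$. Let $\bx_1=q(\bx_0)$, and let $\bx_2,\bx_3,\dots$ be obtained by AA(1) steps. Then, for every $s\geq1$,
\[
\|\be_{s+1}\|\leq12\kappa K^{\lfloor(s-1)/2\rfloor}\|\br_0\|.
\]
\end{theorem}
\begin{proof}
We have $D_1=\|\br_0\|$ and $a_1,a_2\leq\|\br_1\|\leq\|\br_0\|$. By \eqref{eq:ell} and \eqref{eq:next}, $\ell_1\leq3\kappa\|\br_0\|$ and $\ell_2\leq5\kappa\|\br_0\|$, so $\Gamma_2\leq5\sqrt\kappa\|\br_0\|$. Lemma~\ref{lem:two} now gives $\Gamma_{2i+2}\leq5\sqrt\kappa K^i\|\br_0\|$ for $i\geq0$. Since $\ell_{2i+2}\leq\sqrt\kappa\,\Gamma_{2i+2}$ and $\ell_{2i+3}\leq9\kappa\Gamma_{2i+2}$, we get
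\[
\|\bx_{k+1}-\bx_k\|\leq\ell_k\leq5\kappa K^{\lfloor(k-1)/2\rfloor}\|\br_0\|,\qquad k\geq1.
\]
The sum over $1\leq k\leq s$ is at most $11\kappa K^{\lfloor(s-1)/2\rfloor}\|\br_0\|$. Adding $\|\be_1\|\leq\kappa\|\br_0\|$ completes the proof.
\end{proof}

\begin{corollary}\label{cor:suff}
Let $j=\lfloor(s-1)/2\rfloor$ and $K=73\sqrt\kappa$. The method aAA(1)[$s$]--FP[$t$] converges R-linearly from every initial guess in each of the following cases:
\begin{enumerate}
\item[(i)] $q\in\CC$ and $t>1+\kappa\log(24\kappa K^j)$;
\item[(ii)] $q\in\GG$ and $t>1+\kappa\log(13K^j)$.
\end{enumerate}
\end{corollary}
\begin{proof}
Theorem~\ref{thm:growth}, started at $\bx_{t-1}$, gives $\|\be_{t+i}\|\leq12\kappa K^j\|\br_{t-1}\|$ for $1\leq i\leq s$. In case (i), $\|\br_{t-1}\|\leq2c^{t-1}\|\be_0\|$. In case (ii), Lemma~\ref{lem:gd} gives $\kappa\|\br_{t-1}\|\leq c^{t-1}\|\be_0\|/(1-c^t)$. Thus $\|\be_{t+i}\|\leq\vartheta\|\be_0\|$, with
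\[
\vartheta=24\kappa K^jc^{t-1}\qquad\text{or}\qquad\vartheta=\frac{12K^jc^{t-1}}{1-c^t},
\]
respectively. Since $c\leq e^{-1/\kappa}$, the assumptions give $\vartheta<1$ in both cases. The fixed-point steps do not increase the error, and the same estimate applies to every period.
\end{proof}

\section{Nonconvergent examples}\label{sec:ex}
We now show that these conditions are sharp in their leading terms. All orbits below are verified in exact arithmetic.

\subsection{One or two Anderson steps}
The first example is a function with a steep core and flat tails, of the type used in \cite{bdh,mai}. The second adds a small kink that shortens the first Anderson step.

\begin{theorem}\label{thm:halfsharp}
Suppose that either $s=1$ and $c^{t+1}\geq1/2$, or $s=2$ and $c^t\geq1/2+5/\sqrt\kappa$. Then aAA(1)[$s$]--FP[$t$] has a nonconstant periodic orbit for some scalar map $q\in\GG$.
\end{theorem}
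\begin{proof}
We use \eqref{eq:prox} with an even function $\Phi$, so that $q$ is odd. It suffices to show that $x_0=\kappa$ leads to $x_{t+s}=-\kappa$.

For $s=1$, take $\Phi(\xi)=|\xi|$. Then $r(\xi)=-\xi/\kappa-1$ whenever $c\xi\geq1$. The points $x_k=\kappa(2c^k-1)$ satisfy $cx_k-1=\kappa(2c^{k+1}-1)\geq0$ for $k\leq t$. Hence they are the fixed-point iterates, and the secant step through $x_{t-1}$ and $x_t$ gives $-\kappa$.

For $s=2$, put $\epsilon=\kappa^{-1/2}$, which is less than $1/10$ by the assumption. Define
\[
x_k=\kappa\big((2+\epsilon)c^k-1-\epsilon\big)\quad(0\leq k\leq t),\qquad
\Phi(\xi)=|\xi|+\epsilon\max\{|\xi|-x_t,0\}.
\]
Then $x_t\geq9\sqrt\kappa$. For $k<t$ we have $cx_k-x_{k+1}=1+\epsilon\in\partial\Phi(x_{k+1})$, so the $x_k$ are the fixed-point iterates. On $[2,x_t]$ we have $r(\xi)=-\xi/\kappa-1$. The residuals $r_{t-1}$ and $r_t$ are negative, with $|r_t|\leq2$ and $|r_t|+\epsilon\leq|r_{t-1}|\leq3$. Thus $0<\theta\leq3/\epsilon$ in \eqref{eq:first}, and $x_{t+1}\in[3\sqrt\kappa,x_t)$. The secant step through $x_t$ and $x_{t+1}$ gives $-\kappa$.
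\end{proof}

By Theorems~\ref{thm:half} and~\ref{thm:halfsharp}, aAA(1)[1]--FP[$t$] converges globally on $\GG$ exactly when
\[
\kappa<\frac1{1-2^{-1/(t+1)}}.
\]
For $t=1$, which is restarted AA(1), the condition is $\kappa<2+\sqrt2$.

\subsection{A scalar map with the fastest growth}\label{sec:scalar}
In this subsection and the next two, let
\[
\lambda=\sqrt\kappa/2,\qquad\text{and assume that}\quad\lambda\geq48.
\]
Cover $\R$ by the intervals $I_0=[0,\lambda^2]$, $I_1=[-\lambda^3,0]$, and $I_i=(-1)^i[\lambda^i,\lambda^{i+2}]$ for $i\geq2$. Let $\varphi$ be the continuous piecewise linear function with $\varphi(0)=0$ and slope $(-\lambda)^i$ on $I_i$. It is convex, so $q_1(\xi)=\prox_\varphi(c\xi)$ belongs to $\GG$. Its fixed point is $0$. Put
\[
S_0=[2,5],\qquad S_i=(-1)^i[3\lambda^i,4\lambda^{i+1}]\quad(i\geq1).
\]
For $\xi\in S_i$ we have $c\xi-(-\lambda)^i\in I_i$. By \eqref{eq:prox}, the residual of $q_1$ is therefore
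\begin{equation}\label{eq:affine}
r(\xi)=-\xi/\kappa-(-\lambda)^i,\qquad\xi\in S_i.
\end{equation}

\begin{lemma}\label{lem:scalar}
Apply AA(1) steps to $q_1$, starting from a window of two distinct points of $S_0$. For every $i\geq0$, step number $2i+1$ produces $(-1)^{i+1}4\lambda^{i+2}$, and all earlier points have modulus at most $4\lambda^{i+1}$.
\end{lemma}
\begin{proof}
We show by induction that, before step $2i+1$, the window consists of two distinct points of $S_i$, the later one being $\xi=\zeta(-\lambda)^i$ with $0<\zeta\leq5$. This holds for $i=0$. If it holds for $i$, then by \eqref{eq:affine} the next point is
\[
y=-\kappa(-\lambda)^i=(-1)^{i+1}4\lambda^{i+2}\in S_{i+1}.
\]
The residuals at $\xi$ and $y$ have opposite signs and moduli $\lambda^i(1+\zeta/\kappa)$ and $\lambda^i(1+\lambda)$. The following secant step gives
\[
\frac{|r(y)|\,\xi+|r(\xi)|\,y}{|r(\xi)|+|r(y)|}=\frac{4\lambda-\zeta}{\lambda+2+\zeta/\kappa}\,(-\lambda)^{i+1}.
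\]
The fraction on the right lies in $[3,4]$. The new point thus belongs to $S_{i+1}$ and differs from $y$, which closes the induction.
\end{proof}

\begin{corollary}\label{cor:rate}
Let $\kappa\geq96^2$, and let $\mathcal F$ be $\GG$ or $\CC$. For AA(1), started with $\bx_1=q(\bx_0)$,
\[
(\kappa/4)^{1/4}\leq\sup_{q\in\mathcal F,\ \bx_0}\ \limsup_{k\to\infty}\|\be_k\|^{1/k}\leq9\kappa^{1/4}.
\]
\end{corollary}
\begin{proof}
The upper bound follows from Theorem~\ref{thm:growth}. For the lower bound, apply Lemma~\ref{lem:scalar} with $x_0=4$ and $x_1=4c-1$.
\end{proof}

In this example $|r_0|\leq2$, so the power of $\kappa$ in Theorem~\ref{thm:growth} is optimal for every $s$.

To obtain a periodic orbit, we need the fixed-point steps to return slowly from the far point of Lemma~\ref{lem:scalar} to $S_0$. On the line, the steep pieces of $\varphi$ would speed up the return. We therefore let the fixed-point iterates leave the line and rejoin it only at the end. Given $s$ and $t$, put
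\[
j=\Big\lfloor\frac{s-1}2\Big\rfloor,\qquad R=4\lambda^{j+2},\qquad\sigma=(-1)^{j+1},\qquad
T=\begin{cases}t-2,&s\text{ odd},\\t-1,&s\text{ even}.\end{cases}
\]

\begin{lemma}\label{lem:close}
Let $q\in\CC$ and $T\geq1$. Let $\bu$ be a unit vector with $q(\xi\bu)=q_1(\xi)\bu$ for $|\xi|\leq R/\lambda$. Suppose that the fixed-point iterates from $\bx_0=\sigma R\bu$ satisfy
\[
\operatorname{dist}(\bx_T,\operatorname{span}\{\bu\})\geq5,\qquad\bx_{T+1}=(5c-1)\bu.
\]
Then aAA(1)[$s$]--FP[$t$] gives $\bx_{t+s}=\bx_0\neq\bx^*$.
\end{lemma}
\begin{proof}
The fixed point is the origin. If $s=2j+1$, then $\bx_{t-1}=(5c-1)\bu$ and $\bx_t=(5c^2-c-1)\bu$ are distinct points of $S_0\bu$, and Lemma~\ref{lem:scalar} applies.

If $s=2j+2$, then $\bx_t=(5c-1)\bu$. The residual $\br_t$ is parallel to $\bu$, with $1\leq\|\br_t\|\leq1.1$. The component of $\bh=\br_{t-1}-\br_t$ orthogonal to $\bu$ has norm at least $5$. Hence $|\theta-1|\leq\|\br_t\|/\|\bh\|<1/4$ in \eqref{eq:first}, and $\bx_t,\bx_{t+1}$ are distinct points of $S_0\bu$. Lemma~\ref{lem:scalar} applies to the remaining $2j+1$ steps.
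\end{proof}

\subsection{Periodic orbits for gradient descent}
In the next example, the first gradient step transfers part of the error to a second coordinate. That coordinate decays slowly, and it holds the first coordinate at $5$ until the end of the fixed-point phase. Planar cycles on piecewise quadratic functions were used to study the heavy-ball method in \cite{gtd}.

\begin{theorem}\label{thm:gdcycle}
Let $s\geq3$, $\lambda=\sqrt\kappa/2\geq48$, and
\begin{equation}\label{eq:range}
j\kappa+2\leq t\leq(\kappa-1)\log(\lambda^j/52).
\end{equation}
Then aAA(1)[$s$]--FP[$t$] has a nonconstant periodic orbit for some $q\in\GG$ on $\R^2$.
\end{theorem}
\begin{proof}
We first describe the intended path and then define $q$. The function
\[
\tilde\varphi(\xi)=\varphi(\xi)-2\min\{\max\{\xi,0\},5\}
\]
has slope $-1$ on $(0,5)$ and the slopes of $\varphi$ elsewhere. It is convex, its minimizer is $5$, and $0\leq\varphi-\tilde\varphi\leq10$. Put
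\[
w_k=c^{k-T}(12\kappa+11)-12\kappa,\qquad1\leq k\leq T.
\]
Then $w_{k+1}=cw_k-12$ and $w_k\geq w_T=11$. Since $1/c\leq e^{1/(\kappa-1)}$, condition \eqref{eq:range} gives $w_1\leq13\kappa c^{-t}\leq\lambda^{j+2}$. Define
\[
\xi_1=\sigma\big(cR-\lambda^{j+1}-w_1-12\big),\qquad\xi_{k+1}=\prox_{\tilde\varphi}(c\xi_k),\qquad H=\sigma\xi_1-w_1.
\]
We have $2\lambda^{j+2}\leq\sigma\xi_1\leq4\lambda^{j+2}$. Thus $\xi_1\in I_{j+1}$ and $H\geq\lambda^{j+2}\geq\max\{12\kappa,R/\lambda\}$.

We claim that $\xi_T=5$. The map $\xi\mapsto\prox_{\tilde\varphi}(c\xi)$ is a nondecreasing contraction that fixes $5$, so $\xi_k$ moves monotonically toward $5$. Its steps are $\xi_k-\xi_{k+1}=\xi_k/\kappa+v$ with $v\in\partial\tilde\varphi(\xi_{k+1})$. Let $I_0'=(5,\lambda^2]$, and for $i\geq1$ let $I_i'$ be $I_i$ without its endpoint nearest the origin. A step that ends in $I_i'$ has length at least $\lambda^i$, so $I_i'$ contains at most $\lambda^2+1$ terms of the sequence. Only the sets $I_i'$ with $i\leq j+1$ and $i\equiv j+1\pmod2$ can be visited, and there are at most $2j$ of them. A step that ends in $[0,5)$ has length at least $1/2$. Altogether, at most $2j(\lambda^2+1)+11<j\kappa\leq T$ terms differ from $5$. This proves the claim.

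Next, the points $(\xi_k,w_k)$, $1\leq k\leq T$, lie in
\[
\Omega=\{(\xi,w):w\geq0,\ \sigma\xi-w\leq H\}.
\]
Indeed, $\xi_{k+1}$ lies between $c\xi_k$ and $5$, so by induction $\sigma\xi_{k+1}-w_{k+1}\leq\max\{cH+12,5\}\leq H$.

Now let $q$ be given by \eqref{eq:prox}, with
\[
\Phi(\xi,w)=11w+\max\{\varphi(\xi),\,w+\tilde\varphi(\xi)\}\quad\text{on }\Omega,\qquad\Phi=+\infty\quad\text{elsewhere}.
\]
For every $\chi\leq11$ we have $\Phi\geq\varphi(\xi)+\chi w$, with equality in $\Omega$ when $w=0$. Also $\Phi\geq\tilde\varphi(\xi)+12w$, with equality in $\Omega$ when $w\geq10$. Writing $N_\Omega$ for the normal cone, we obtain at points of $\Omega$
\begin{align}
\partial\varphi(\xi)\times(-\infty,11]&\subset\partial\Phi(\xi,0),\label{eq:suba}\\
\big(\partial\tilde\varphi(\xi)\times\{12\}\big)+N_\Omega(\xi,w)&\subset\partial\Phi(\xi,w)\qquad(w\geq10).\label{eq:subb}
\end{align}
By \eqref{eq:suba}, $q(\xi,0)=(q_1(\xi),0)$ for $|\xi|\leq H$. For $\bx_0=(\sigma R,0)$ we have
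\[
c\bx_0-(\xi_1,w_1)=(\sigma\lambda^{j+1},12)+(w_1+12)(\sigma,-1),
\]
and $(\sigma,-1)\in N_\Omega(\xi_1,w_1)$. Hence \eqref{eq:subb} gives $\bx_1=(\xi_1,w_1)$. The same inclusion then gives $\bx_k=(\xi_k,w_k)$ for all $1\leq k\leq T$, so $\bx_T=(5,11)$. Finally, $c\bx_T-(5c-1,0)=(1,11c)$, and \eqref{eq:suba} gives $\bx_{T+1}=(5c-1,0)$. Lemma~\ref{lem:close} applies with $\bu=(1,0)$.
\end{proof}

\subsection{Periodic orbits for general contractions}
A general contraction can rotate the error while shrinking it, so its residual can stay comparable with the error. Lemma~\ref{lem:gd} excludes this for gradient descent. The difference is worth a further $\kappa\log\kappa$ steps.

\begin{theorem}\label{thm:ccycle}
Let $s\geq1$, $\lambda=\sqrt\kappa/2\geq48$, and $3\leq t\leq(\kappa-1)\log(2\lambda^{j+2}/5)$. Then aAA(1)[$s$]--FP[$t$] has a nonconstant periodic orbit for some $q\in\CC$ on $\R^{T+1}$.
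\end{theorem}
\begin{proof}
Let $\bu,\bu_1,\dots,\bu_T$ be an orthonormal basis, and put
\[
\bz_0=\sigma R\bu,\qquad\bz_k=5c^{k-T}\bu_k\quad(1\leq k\leq T),\qquad\bz_{T+1}=(5c-1)\bu.
\]
The bound on $t$ gives $\|\bz_1\|\leq R/2$. Prescribe $q(\bz_k)=\bz_{k+1}$ for $0\leq k\leq T$, and $q(\xi\bu)=q_1(\xi)\bu$ for $|\xi|\leq R/\lambda$. We check that these data are $c$-Lipschitz.

Every prescribed point satisfies $\|q(\bx)\|\leq c\|\bx\|$. This settles each pair of orthogonal points with orthogonal images. Pairs within the segment are covered by $q_1$. It remains to compare a point $\xi\bu$ of the segment with $\bz_0$ and with $\bz_T$. For $\bz_0$,
\[
\|\bz_1-q_1(\xi)\bu\|^2\leq R^2/4+R^2/\lambda^2\leq c^2(R-R/\lambda)^2\leq c^2\|\bz_0-\xi\bu\|^2.
\]
For $\bz_T$ we need $(5c-1-q_1(\xi))^2\leq c^2(25+\xi^2)$. If $q_1(\xi)\geq0$, the left-hand side is at most $(5c-1)^2+q_1(\xi)^2$, which suffices. If $q_1(\xi)<0$, then \eqref{eq:prox} gives $|q_1(\xi)|\leq c|\xi|-\lambda$, and the left-hand side is at most $c^2\xi^2$.

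By Kirszbraun's theorem \cite{kirszbraun}, a $c$-Lipschitz map from a subset of $\R^n$ to $\R^n$ extends to a $c$-Lipschitz map on $\R^n$. Lemma~\ref{lem:close} applies to any such extension.
\end{proof}

\subsection{Larger windows}
For $m=1$, inequality \eqref{eq:lip} limits the length of an Anderson step. For $m\geq2$ there is no such limit, because the residual differences can be almost linearly dependent. The next result is the counterpart for $t\geq m$ of \cite[Theorem 2]{qld}.

\begin{theorem}\label{thm:m2}
Let $\kappa>1$, $m\geq2$, $s\geq1$ and $t\geq m$. There is a $C^\infty$ map $q\in\GG$ on $\R^m$ for which aAA($m$)[$s$]--FP[$t$] has a nonconstant periodic orbit. Every least-squares problem on this orbit has a unique solution.
\end{theorem}
\begin{proof}
Let $\bM=\operatorname{diag}(\rho_1,\dots,\rho_m)$ with distinct $\rho_l\in(0,c)$. Put $\bu=(1,\dots,1,0)$ and $\bu'=(0,1,\dots,1)$, and let $\bn$ be the last coordinate vector. We first design a period that leads from $\bu$ to $\bu'$. For small $\eta>0$, let $\eta_k=0$ for $k<t$ and $\eta_k=\eta^{p-k}$ for $t\leq k\leq p$. Set
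\[
\bx_k=\bM^k\bu+\eta_k\bn\quad(0\leq k<p),\qquad\bx_p=\bu'.
\]
We will prescribe $q(\bx_k)=\bM\bx_k+\beps_k$ with $\beps_k=O(\eta)$. For $k<t$, the choice $\beps_k=\eta_{k+1}\bn$ gives $q(\bx_k)=\bx_{k+1}$.

For $t\leq k<p$, consider the equations $\sum\alpha_i=1$ and $\sum\alpha_i\bx_i=\bx_{k+1}$, where $k-m\leq i\leq k$. Without the last coordinate, they form a system of Vandermonde type that has rank $m$ and does not depend on $\eta$. Its solutions are $\alpha^0+\tau\gamma$, where $\gamma$ lists the coefficients of $(z-1)\prod_{l<m}(z-\rho_l)$ in increasing degree. The first entry of $\gamma$ is nonzero and the last is $1$. The remaining equation $\sum\alpha_i\eta_i=\eta_k/\eta$ gives $\tau=\eta^{-1}(1+O(\eta))$. Thus $1/\alpha_k=O(\eta)$, $\alpha_i/\alpha_k=O(1)$ and $\alpha_{k-m}\neq0$. Define
\[
\beps_k=\frac1{\alpha_k}\Big((\bI-\bM)\bx_{k+1}-\sum_{i=k-m}^{k-1}\alpha_i\beps_i\Big).
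\]
By induction $\beps_k=O(\eta)$. By construction $\sum\alpha_i\br_i=0$, and hence $\sum\alpha_iq(\bx_i)=\bx_{k+1}$.

These weights are the unique minimizer provided that $\br_{k-m},\dots,\br_{k-1}$ form a basis of $\R^m$. For $k=t$ they do: the first $m-1$ are the vectors $(\bM-\bI)\bM^i\bu$, which span $\bn^\perp$, and $\ip{\br_{t-1}}{\bn}=\eta_t\neq0$. The property passes from $k$ to $k+1$ because $\alpha_{k-m}\neq0$.

The same construction, with the first coordinate in the role of the last, gives a period $\bx_p,\dots,\bx_{2p}$ from $\bu'$ to $\bu$. As $\eta\to0$, the points $\bx_0,\dots,\bx_{2p-1}$ have distinct limits. Fix a $C^\infty$ function $\chi$ that equals $1$ near the origin and has sufficiently small support, independently of $\eta$. Put
\[
f(\bx)=\tfrac12\ip{\bx}{(\bI-\bM)\bx}-\sum_{k=0}^{2p-1}\chi(\bx-\bx_k)\ip{\beps_k}{\bx-\bx_k}.
\]
For small $\eta$, the map $q(\bx)=\bx-\nabla f(\bx)$ takes all the prescribed values. The Hessian of $f$ is $\bI-\bM+O(\eta)$ uniformly in $\bx$, so its eigenvalues lie in $[1/\kappa,1]$. Thus $q\in\GG$.
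\end{proof}

\subsection{The thresholds}
We can now answer the question posed in the introduction.

\begin{theorem}\label{thm:main}
Let $\kappa\geq2$, $s\geq1$ and $j=\lfloor(s-1)/2\rfloor$. With absolute implied constants,
\begin{align}
t^*(\GG;1,s)&=\frac j2\,\kappa\log\kappa+O(s\kappa),\label{eq:mainG}\\
t^*(\CC;1,s)&=\Big(1+\frac j2\Big)\kappa\log\kappa+O(s\kappa).\label{eq:mainC}
\end{align}
For gradient descent with one or two Anderson steps,
\begin{equation}\label{eq:main12}
t^*(\GG;1,1)=\Big\lfloor\frac{\log2}{\log(1/c)}\Big\rfloor,\qquad t^*(\GG;1,2)=\kappa\log2+O(\sqrt\kappa).
\end{equation}
For $m\geq2$, we have $t^*(\GG;m,s)=t^*(\CC;m,s)=\infty$, and this holds for every $\kappa>1$.
\end{theorem}
\begin{proof}
Theorems~\ref{thm:half} and~\ref{thm:halfsharp} give \eqref{eq:main12}, since $\kappa-1\leq1/\log(1/c)\leq\kappa$. Theorem~\ref{thm:m2} gives the last statement. Corollary~\ref{cor:suff} gives the upper bounds in \eqref{eq:mainG} and \eqref{eq:mainC}.

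For the lower bounds we may assume that $\lambda=\sqrt\kappa/2\geq400$, because otherwise the leading terms are $O(s\kappa)$. In \eqref{eq:mainG} we may also assume that $j\geq1$. Then $\log(\lambda^j/52)\geq2j$, so the range \eqref{eq:range} contains an integer. Theorems~\ref{thm:gdcycle} and~\ref{thm:ccycle}, applied with the largest admissible $t$, give
\[
t^*(\GG;1,s)>(\kappa-1)\log(\lambda^j/52),\qquad t^*(\CC;1,s)>(\kappa-1)\log(2\lambda^{j+2}/5).
\]
Substituting $\log\lambda=\frac12\log\kappa-\log2$ completes the proof.
\end{proof}

Table~\ref{tab:thr} lists the first cases. For gradient descent, the logarithm enters with the third Anderson step. In both classes, an even-numbered Anderson step adds nothing to the leading term.

\begin{table}[!ht]
\caption{Leading term of $t^*(\mathcal F;1,s)$ as $\kappa\to\infty$.}\label{tab:thr}
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l||c|c|c|c|}
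\hline
$\mathcal F$ & $s=1,2$ & $s=3,4$ & $s=5,6$ & $s=7,8$\\
\hline
gradient descent, $\GG$ & $\kappa\log2$ & $\frac12\kappa\log\kappa$ & $\kappa\log\kappa$ & $\frac32\kappa\log\kappa$\\
\hline
contractions, $\CC$ & $\kappa\log\kappa$ & $\frac32\kappa\log\kappa$ & $2\kappa\log\kappa$ & $\frac52\kappa\log\kappa$\\
\hline
\end{tabular}
\end{center}
\end{table}

\section{Conclusion}\label{sec:con}
Sufficiently long fixed-point phases make aAA($m$)[$s$]--FP[$t$] globally convergent on all Euclidean contractions with a given factor when $m=1$, and they fail to do so when $m\geq2$. For $m=1$ we determined the required length up to $O(s\kappa)$, and exactly for gradient descent with $s=1$. Apart from a constant factor per step, the worst that a long block of AA(1) steps can do is to gain $\sqrt\kappa$ every two steps.

These are worst-case statements about convergence. The guaranteed rates do not improve on the fixed-point iteration, and choosing $t$ requires an upper bound on $\kappa$. The results also show that no choice of $t$ independent of $\kappa$ can replace a safeguard on these classes.

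Two questions remain open. The example of Theorem~\ref{thm:ccycle} has a dimension that grows with $t$, and we do not know the threshold for contractions in a fixed dimension. Nor do we know it for firmly nonexpansive contractions, which arise from splitting methods. That class lies between $\GG$ and $\CC$, so Theorem~\ref{thm:main} locates its threshold only to within $\kappa\log\kappa+O(s\kappa)$.

\end{document}
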